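# A Tight Lower Bound for Prior-Anchored Softmax in Many-Armed Bayesian Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Overman and Bayati (2026) proved that annealed softmax over empirical means has Bayes regret $\tilde O(m+T/m)$ in a Bernoulli bandit with $m$ arms, horizon $T$ and a linear-tail prior. To remove the term $m$, they proposed Prior-ASG, which scores arms by a Beta posterior mean and need not try every arm. We determine how much of this term can be removed.

For uniformly distributed means and the exact posterior mean, the best Bayes regret over all temperature rules is
$$\tilde\Theta\big(\min\{T,\ m^{47/193}\,T^{73/193}\}\big)\qquad\text{for all } m\ge\sqrt T .$$
The lower bound holds even if the temperature is non-monotone, adaptive, and chosen with knowledge of the true means. A deterministic cooling schedule attains it.

The result extends to every tail index, every prior weight, and arm-specific priors clipped below $1$. The exponents depend on the weight of the prior and not on its accuracy. We also show that the misspecification term in the bound conjectured for Prior-ASG is necessary, and that a prior of weight $1/\log m$ restores the rate $\tilde O(\sqrt T)$.

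## 1 Introduction

A language model trained by reinforcement learning with verifiable rewards (RLVR) starts with probability on far more completions than training will ever sample. Training then shifts probability toward completions that succeed. Overman and Bayati (2026) modeled this reweighting by annealed softmax greedy (ASG) in a many-armed Bayesian bandit. They showed that ASG has near-optimal regret $\tilde O(\sqrt T)$ when there are about $\sqrt T$ arms.

With more arms, ASG pays order $m$ because it begins by pulling each one. The same paper therefore introduces Prior-ASG, in which an unpulled arm is scored by its prior mean. This variant is closer to the RLVR motivation, and it performs well in their simulations at large $m$. For priors accurate to within $\varepsilon$, they outline an argument for regret $\tilde O(T\varepsilon+\sqrt T+T/m)$. That bound is linear in $T$ at any fixed accuracy. It leaves open whether Prior-ASG can learn what its prior does not already know, and at what cost in $m$.

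### 1.1 The weight of the unpulled arms

Under a softmax with inverse temperature $\eta$, a pool of $m$ unpulled arms with score $\nu$ weighs as much as one arm with score $\nu+(\log m)/\eta$. The pool thus receives an exploration bonus.

An arm loses its share in this bonus as soon as it is pulled. Under the uniform prior, successive successes move its score through $2/3,\ 3/4,\ 4/5,\dots$. At high temperature such an arm is lost among the unpulled arms. At low temperature it is outweighed by arms with longer records. We show that the cost of crossing these first few scores determines the regret.

### 1.2 Main results and contributions

1. *A lower bound for every temperature rule.* Let $\lambda$ be the weight (pseudo-count) of the prior, and set
$$h=h(\lambda):=\max_{K\ge1}\ \frac1{K+1}\sum_{k=1}^K\frac{\lambda}{\lambda+k}.\tag{1}$$
Under a linear upper tail, Prior-ASG has regret $\tilde\Omega(\min\{T,(m^hT^{1-h})^{1/(2-h)}\})$ with high probability. Theorem 5.2 treats every tail index.

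2. *A matching schedule.* A deterministic nondecreasing inverse temperature attains this rate. For $\sqrt T\ll m\ll T^{1/h}$, Prior-ASG can therefore beat both ASG and greedy on posterior means, with no arm-specific information.

3. *Necessity of the misspecification term.* Once $m$ exceeds a fixed power of $T$, every temperature rule has regret $\Omega(T\varepsilon)$ on an instance whose prior is accurate to within $\varepsilon$.

4. *A repair.* With $\lambda=1/\log m$, the dependence on $m$ becomes polylogarithmic.

### 1.3 Paper organization

Section 2 discusses earlier work. Sections 3 and 4 define the model and the policies. Section 5 states the results, and Section 6 discusses their scope. All proofs are in Appendix A.

## 2 Related Work

**Boltzmann exploration.** Cesa-Bianchi et al. (2017) showed on two-armed instances that slow cooling over-explores and fast cooling can commit to the wrong arm. Overman and Bayati (2026), the closest work to ours, showed that an abundance of good arms removes this difficulty for ASG. They introduced Prior-ASG and studied it through simulations and a proof outline. The obstruction we find comes from having too many arms, and it persists when the temperature is chosen with full knowledge of the instance.

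**Many-armed bandits and greedy rules.** With infinitely many uniform Bernoulli arms, the optimal regret has order $\sqrt T$ (Berry et al., 1997; Bonald and Proutière, 2013). Bayati et al. (2020) showed that greedy on a subsample nearly attains this rate. We borrow their device of arms whose running average never falls below a threshold. Zhou, Li and Wang (2026) analyze greedy with pseudo-counts for a fixed number of arms, each pulled once initially. Osband (2026) controls the sampling of unpulled arms with an explicit expected-improvement gate.

**Reinforced processes.** Our proofs use the exponential embedding of urn processes, due to Athreya and Karlin (1968) and to Rubin (see Davis, 1990). Oliveira and Spencer (2005) used it to determine which degrees are reached by infinitely many vertices in super-linear preferential attachment. Our count at a fixed temperature is in the same spirit. The additional ingredient here is a pathwise comparison, Lemma A.3, which holds for all temperature rules at once. The phenomenon resembles the failure of tempering at a first-order phase transition (Bhatnagar and Randall, 2004).

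## 3 Problem Setup

### 3.1 Bernoulli arms with prior scores

The pairs $(\mu_i,\nu_i)\in[0,1]^2$, $i\in[m]$, are i.i.d. The learner sees the prior means $\nu_i$ but not the true means $\mu_i$. Given the pairs, the rewards $X_{i,s}\sim\mathrm{Bernoulli}(\mu_i)$ are independent, and the $s$-th pull of arm $i$ returns $X_{i,s}$.

Let $A_t$ be the arm pulled in round $t$, and let $N_i(t)$ count the pulls of arm $i$ through round $t$. The regret and the Bayes regret are
$$R_T=\sum_{t=1}^T\Big(\max_i\mu_i-\mu_{A_t}\Big),\qquad \mathrm{BR}_{T,m}=\mathbb E[R_T].$$

### 3.2 Prior regularity

**Definition 3.1 (Capped $\beta$-regular model).** Let $\beta>0$ and $\varepsilon\in(0,1)$, and write $V_i=(1-\mu_i)/\varepsilon$. The model is *$\beta$-regular with cap $1-\varepsilon$* if $\nu_i\le1-\varepsilon$ almost surely and there are constants $0<c_0\le C_0$ such that
$$c_0v^\beta\ \le\ \mathbb P(\nu_i=1-\varepsilon,\ V_i\le v)\ \le\ \mathbb P(V_i\le v)\ \le\ C_0v^\beta\qquad\text{for all } v\in(0,1].$$
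An arm with $\nu_i=1-\varepsilon$ is called a *top* arm.

The definition covers any common prior mean $\nu\in(0,1)$ when the true means satisfy $\mathbb P(\mu_i\ge1-u)\asymp u^\beta$. It also covers the arm-specific priors simulated by Overman and Bayati. There $\mu_i$ is uniform, and $\nu_i$ is either $\mu_i$ or $\mu_i$ plus Gaussian noise, clipped to $[0.01,0.99]$.

**Asymptotic notation.** We assume throughout that
$$m\ge T^{\beta/(1+\beta)},\qquad\text{and we put}\qquad L=\lceil2\log(mT)\rceil\asymp\log m .$$
Positive constants $c,C$ and the phrase "large $T$" depend only on $(\beta,c_0,C_0,\lambda)$. Terms $o(1)$ vanish as $T\to\infty$, uniformly in $m$, $\varepsilon$ and the temperature rule. A tilde hides powers of $L$.

## 4 Algorithms

### 4.1 Prior-Greedy and Prior-ASG

Fix a prior weight $\lambda>0$. After $n\ge0$ pulls, arm $i$ has score
$$\bar\mu_i(n)=\frac{\lambda\nu_i+\sum_{s\le n}X_{i,s}}{\lambda+n}.$$
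Prior-Greedy pulls an arm of highest score, breaking ties uniformly. Prior-ASG pulls arm $i$ in round $t\ge1$ with probability proportional to $\exp\big(\eta_t\,\bar\mu_i(N_i(t-1))\big)$. Neither policy has an initialization phase.

A *temperature rule* chooses $\eta_t\in[0,\infty)$ as a function of the prior means, the past actions and rewards, and independent randomness. It may use $m$, $T$ and the law of $(\mu_i,\nu_i)$.

### 4.2 A two-phase schedule

Let $K$ be a maximizer in (1). For a parameter $M\in[1,m]$, define
$$t_1=\lceil L^{2K+5}m^hM^{1-h}\rceil,\qquad D=(M/L^2)^{1/\beta},$$
and
$$\varepsilon\eta_t=\begin{cases}\log(m/M),&t\le t_1,\\[2pt] \max\big\{L,\ \min\{D,\ t/(Lt_1)\}\big\},&t>t_1.\end{cases}\tag{2}$$
This schedule is deterministic and nondecreasing. The first phase lets roughly $M$ arms build a record. The second phase shuts out the unpulled arms and then cools gradually.

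## 5 Main Results

We first recall the known benchmarks, specialized to the uniform prior. They are used only for comparison.

**Proposition 5.1 (Bayati et al., 2020; Overman and Bayati, 2026).** *Let the means be uniform on $[0,1]$, with no arm-specific information, and let $m\ge\sqrt T$. Every policy has Bayes regret $\Omega(\sqrt T)$. Empirical-mean greedy on a subsample of $\Theta(\sqrt T)$ arms has Bayes regret $\tilde O(\sqrt T)$. For $m\le T$, ASG on all arms has Bayes regret $\tilde O(m)$.*

### 5.1 The optimal regret of Prior-ASG

Define
$$\rho(m,T)=\min\Big\{T,\ \big(m^h\,T^{\beta(1-h)}\big)^{\frac1{1+\beta(1-h)}}\Big\}.$$

**Theorem 5.2 (Tight rate).** *Assume Definition 3.1, fix $\lambda>0$, and let $T$ be large.*

*(a) Under every temperature rule, Prior-ASG has $R_T\ge\varepsilon L^{-C}\rho(m,T)$ with probability $1-o(1)$. This remains true if the rule is given all the true means and all the reward sequences in advance.*

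*(b) For a suitable $M$, schedule (2) gives $\mathrm{BR}_{T,m}\le L^C\rho(m,T)$.*

*In particular, for each fixed model, the smallest Bayes regret over all temperature rules is $\tilde\Theta(\rho(m,T))$.*

The table evaluates the theorem for the priors of Overman and Bayati, all of which have $\beta=1$. In the first row the score is the exact posterior mean.

| Prior | $\lambda$ | $h$ | Rate for $\sqrt T\le m\le T^{1/h}$ | Rate is $\tilde\Theta(T)$ from |
|---|---|---|---|---|
| $\mathrm{Beta}(1,1)$ | $2$ | $47/120$ | $m^{47/193}\,T^{73/193}$ | $m=T^{120/47}$ |
| Common, $\nu=0.9$ | $1$ | $5/18$ | $m^{5/31}\,T^{13/31}$ | $m=T^{18/5}$ |
| Clipped, accurate or noisy | $4$ | $107/210$ | $m^{107/313}\,T^{103/313}$ | $m=T^{210/107}$ |

**Remark 5.3 (Informal origin of $h$).** Choose the temperature so that $M$ arms with score near $1$ balance $m$ unpulled arms, and run for $B$ rounds. An arm with $k$ straight successes then has about
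$$(B/m)^{y_k}(B/M)^{1-y_k},\qquad y_k=\lambda/(\lambda+k),$$
opportunities to be pulled. For $M$ arms to pass levels $0,\dots,K$, the product of these numbers must be at least $M/m$. Requiring this for every $K$ gives $B\ge m^hM^{1-h}$.

The best of these $M$ arms then costs about $TM^{-1/\beta}$, and balancing the two costs gives $\rho$. The lower bound shows that varying the temperature cannot improve on this calculation.

### 5.2 Linear regret and the misspecification term

In two situations the regret is linear with no logarithmic loss.

**Proposition 5.4 (Linear regret).** *Assume Definition 3.1 and let $T$ be large. Then $\mathrm{BR}_{T,m}\ge c\,\varepsilon T$ for each of the following policies:*

*(a) Prior-Greedy, and Prior-ASG whenever $\eta_t\ge(1+\lambda)L/\varepsilon$ for all $t$;*

*(b) Prior-ASG under any temperature rule, provided $m\ge T^{5+5/\lambda}$.*

Part (a) is the usual lock-in of greedy, which Overman and Bayati observed for $\nu=1/2$. For fixed $\varepsilon$ it applies to their simulation schedule $\eta_t=2m\log(t\vee2)/\log T$. Sublinear regret therefore requires a much warmer phase, such as the first phase of (2).

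**Remark 5.5 (The term $T\varepsilon$ is necessary).** The outline for the bound $\tilde O(T\varepsilon+\sqrt T+T/m)$ assumes $|\nu_i-\mu_i|\le\varepsilon$. It also uses the coverage condition $\mathbb P(\mu_i\ge1-\delta,\ \nu_i\ge1-2\delta)\ge c\delta$ at scales $\delta\ge2\varepsilon$.

For $\varepsilon\le1/2$, take $\mu_i$ uniform on $[1-2\varepsilon,1]$ and $\nu_i=1-\varepsilon$. Both conditions hold. Definition 3.1 also holds, with $\beta=1$ and $c_0=C_0=1/2$. Proposition 5.4(b) then gives regret $c\,\varepsilon T$ with $c$ independent of $\varepsilon$. So no temperature rule improves the term $T\varepsilon$ in a bound that is valid for all $m$.

### 5.3 A light prior removes the polynomial dependence on $m$

As $\lambda\to\infty$ we have $h\to1$, and the exponents approach those of $\min\{T,m\}$, the cost of forced initialization. In the other direction $h\le\lambda$, which yields the following.

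**Corollary 5.6.** *Assume Definition 3.1. Prior-ASG with $\lambda=1/\log m$ and schedule (2) at $M=T^{\beta/(1+\beta)}$ has Bayes regret $\tilde O(T^{\beta/(1+\beta)})$.*

For uniform means and a common $\nu$, this matches the lower bound for all policies in Proposition 5.1, up to logarithms.

## 6 Discussion

Dropping the forced initialization reduces the cost of having many arms from $m$ to a smaller power of $m$. At a fixed prior weight, no control of the temperature removes that power. Within our model, a more accurate prior leaves the exponents unchanged, while a lighter prior improves them. Softmax sampling is essential to the gain, since greedy on the same scores has linear regret.

The results have three limitations. The two bounds differ by powers of $\log m$ and by a factor $\varepsilon$, so they do not predict performance at small horizons. The prior means must have an atom at a cap below $1$, as common and clipped priors do. Finally, the arms share no parameters, so the theorem is not a statement about RLVR itself. It would be interesting to know whether generalization across completions lowers the barrier identified here.

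## A Proofs

Throughout, $T$ is large. Hence $L$ exceeds any given constant, and $m$ exceeds any given power of $L$.

### A.1 Normalized scores

Put
$$\theta_t=\varepsilon\eta_t,\qquad Z_i(n)=1-\frac{1-\bar\mu_i(n)}{\varepsilon},\qquad y_n=\frac\lambda{\lambda+n},\qquad z_n=1-y_n .$$
From now on "score" means $Z_i$. Prior-ASG selects arms with probability proportional to $e^{\theta_tZ_i}$.

Let $F_i(n)$ count the failures among the first $n$ rewards of arm $i$. Since $1-\nu_i\ge\varepsilon$,
$$Z_i(n)\ \le\ z_n-\frac{F_i(n)}{\varepsilon(\lambda+n)},\qquad\text{with equality for top arms.}\tag{3}$$

**Lemma A.1.** *The maximum in (1) is attained, and any maximizer $K$ satisfies*
$$y_{K+1}\le h\le y_K,\qquad \sum_{k=0}^K(y_k-h)=1,\qquad K\le\lambda+2 .$$

*Proof.* Let $h_n=(n+1)^{-1}\sum_{k=1}^ny_k$, with $h_0=0$. Since $h_1>0$ and $h_n\to0$, the maximum is attained. Each $h_n$ is a strict convex combination of $h_{n-1}$ and $y_n$. Applying this at $n=K$ and $n=K+1$ gives the first claim. The second follows from $y_0=1$ and $h=h_K$. The third follows from $y_K\ge h\ge h_1=y_1/2$. ∎

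### A.2 Steady arms

We use Doob's maximal inequality for the reversed martingale of sample means. For i.i.d. nonnegative $Y_s$ and $a>0$,
$$\mathbb P\Big(\sup_{n\ge1}\frac1n\sum_{s\le n}Y_s>a\Big)\le\frac{\mathbb E Y_1}{a}.\tag{4}$$

Let $\kappa=\frac12\big(c_0/(2C_0)\big)^{1/\beta}$. For $\gamma\in(0,1]$, call arm $i$ *$\gamma$-steady* if it is a top arm and
$$\kappa\gamma<V_i\le\gamma/2,\qquad F_i(n)\le\varepsilon\gamma n\ \text{ for all } n.$$

**Lemma A.2.** *An arm is $\gamma$-steady with probability at least $c_1\gamma^\beta$, where $c_1=2^{-\beta-2}c_0$. A $\gamma$-steady arm has $Z_i(n)\ge z_n-\gamma$ for all $n$, and $Z_i(n)=z_n$ for $n\le1/\gamma$.*

*Proof.* The arm is top with $\kappa\gamma<V_i\le\gamma/2$ with probability at least
$$c_0(\gamma/2)^\beta-C_0(\kappa\gamma)^\beta=\tfrac12c_0(\gamma/2)^\beta.$$
Its failure probability is then at most $\varepsilon\gamma/2$. By (4), the condition on $F_i$ holds with conditional probability at least $1/2$. The score bounds follow from (3), because $F_i(n)<1$ when $n\le1/\gamma$. ∎

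### A.3 Exponential clocks

Fix $M\in[1,m]$ and define
$$x=M/m,\qquad\theta_*=\log(1/x)\le L,\qquad B=m^hM^{1-h},$$
$$\ell(z)=x^{1-h}e^{\theta_*z},\qquad \ell_k=\ell(z_k)=x^{y_k-h}.$$
By Lemma A.1,
$$\ell_k\le1\ \ (k\le K),\qquad \ell_k\ge1\ \ (k>K),\qquad\prod_{k=0}^K\ell_k=x,\qquad m\ell_0=M\ell(1)=B.\tag{5}$$

We realize the policy in continuous time $s\ge0$. Let $E_{i,k}$, for $i\in[m]$ and $k\ge0$, be i.i.d. standard exponentials. They are independent of the arms, the rewards and the rule's own randomness. Between the $(t-1)$-th and $t$-th pulls, put $\theta(s)=\theta_t$ and
$$q_s(z)=x^{1-h}e^{\theta(s)z}.$$

While arm $i$ has exactly $k$ pulls, it accumulates hazard at rate $q_s(Z_i(k))$. It is pulled when the hazard accumulated at this level reaches $E_{i,k}$. By memorylessness, the remaining thresholds after each pull are again independent standard exponentials. So the sequence of pulls has the law of Prior-ASG. This holds conditionally on all means and rewards, so the rule may depend on them.

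For $u\in(0,1]^{K+1}$, call arm $d$ *$u$-fast* if
$$E_{d,k}\le\frac{u_k}{8(K+1)}\quad(0\le k\le K),\qquad\sum_{k=K+1}^nE_{d,k}\le2n\quad(n>K).$$
Being fast is independent of being steady. By (4), Lemma A.2, and the bound $1-e^{-a}\ge a/2$ on $[0,1]$,
$$\mathbb P(d\text{ is }\gamma\text{-steady and }u\text{-fast})\ \ge\ c\,\gamma^\beta\prod_{k=0}^Ku_k.\tag{6}$$

### A.4 A key comparison: no arm advances alone

Let $\sigma$ be the time of the $T$-th pull, and let $G=L^{K+\beta+3}$. Put $u_{i,k}=\min\{E_{i,k},1\}$ and $u_i=(u_{i,0},\dots,u_{i,K})$.

Call arm $i$ *typical* if $\prod_{k=0}^Ku_{i,k}\ge Gx$. A *companion* of $i$ is any other arm that is $(1/L)$-steady and $u_i$-fast. Neither notion depends on the temperature rule.

**Lemma A.3.** *Suppose that $\sigma\le1$ and that a typical arm $i$ has $N_i(T)>K$. Then every companion $d$ of $i$ has $N_d(T)\ge\ell(1)$.*

*Proof.* By Lemma A.2, $Z_d(k)=z_k$ for $k\le L$. For $k>L$, using $\theta_*\le L$,
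$$Z_d(k)\ge1-\frac{\lambda+1}L\ge z_K,\qquad \ell(Z_d(k))\ge e^{-\lambda-1}\ell(1).\tag{7}$$
For $k\le K$, let $I_k\subset[0,\sigma]$ be the interval during which $i$ has exactly $k$ pulls.

*Step 1: $d$ stays ahead of $i$.* We claim that $d$ has at least $k$ pulls at the start of $I_k$. This is trivial for $k=0$. Suppose it holds for $k$, but $d$ has only $k$ pulls at the end of $I_k$. Then $d$ has score $z_k\ge Z_i(k)$ throughout $I_k$. It therefore accumulates hazard at least $E_{i,k}>E_{d,k}$ at level $k$, which is a contradiction.

Consequently, for each $k\le K$, the score of $d$ is at least $z_k$ throughout $I_k$.

*Step 2: some step of $i$ requires a low temperature.* Choose $j\le K$ to maximize $u_{i,j}/\ell_j$, and call the maximum $r$. By (5) and typicality, $r^{K+1}\ge G$. Hence $r\ge16L$.

Let $J=\{s\in I_j:\theta(s)>\theta_*\}$. On $I_j\setminus J$ we have $q_s(z_j)\le\ell_j$, and this set has length at most $1$. Also $\int_{I_j}q_s(z_j)\,ds\ge E_{i,j}\ge r\ell_j$. Therefore
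$$\int_J\frac{q_s(z_j)}{\ell_j}\,ds\ \ge\ r-1\ \ge\ \frac r2.\tag{8}$$

*Step 3: a low temperature helps $d$ at least as much.* For $s\in J$, the ratio $q_s(z)/\ell(z)=e^{(\theta(s)-\theta_*)z}$ increases in $z$. By Step 1, the integrand in (8) is at most this ratio evaluated at the current score of $d$.

Split $J$ according to the pull count $k$ of $d$. The hazard that $d$ accumulates at level $k$ is at most $E_{d,k}$. With $n=N_d(T)$, we obtain
$$\frac r2\ \le\ \sum_{k=0}^n\frac{E_{d,k}}{\ell(Z_d(k))}\ \le\ \frac r8+2L+\frac{2e^{\lambda+1}n}{\ell(1)}.$$
The three terms bound the ranges $k\le K$, $K<k\le L$ and $k>L$. Each uses that $d$ is $u_i$-fast, together with $u_{i,k}\le r\ell_k$, with (5), and with (7), respectively.

Since $2L\le r/8$, the last term is at least $r/4\ge4L$. Hence $n\ge\ell(1)$. ∎

### A.5 The lower bound at a fixed scale

**Lemma A.4.** *Let $1\le M\le m/(GL^{K+2})$ and $\delta=(GL^{K+1}M)^{-1/\beta}$. Under any rule allowed in Theorem 5.2(a), with probability $1-o(1)$,*
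$$R_T\ge c\,\varepsilon\min\{B,\ \delta T\}.$$

*Proof.* Call an arm *good* if $V_i\le\delta$. Since $\delta\le G^{-1/\beta}\le\kappa/L$, no $1$-steady or $(1/L)$-steady arm is good. Put $b=\min\{B,T\}/m$, so that $b\le\ell_0\le1$. Each of the following four events has probability $1-o(1)$.

**(i) Some arm has $V_i\le\delta/2$.** The failure probability is at most $\exp(-c_0m(\delta/2)^\beta)\le e^{-cL}$. On this event, each pull of an arm $i$ that is not good costs at least $\varepsilon V_i/2$.

**(ii) Every good arm is typical.** We have $u_{i,k}\ge1-e^{-E_{i,k}}$, and the variables on the right are independent uniforms. For $w\in[1/m,1]$, a product of $K+1$ independent uniforms is at most $w$ with probability
$$w\sum_{j=0}^K\frac{\log^j(1/w)}{j!}\le e\,wL^K.$$
Take $w=Gx$. The expected number of good arms that are not typical is at most $mC_0\delta^\beta\cdot eGxL^K=eC_0/L$.

**(iii) Every typical arm has at least $LM$ companions.** Condition on $u_i$ for a typical arm $i$. By (6), its number of companions is binomial with mean at least $c(m-1)L^{-\beta}Gx\ge cL^4M$. A Chernoff bound and a union bound give failure probability at most $me^{-cL^4}$.

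**(iv) Among the arms with $E_{i,0}\le b$, at least $cmb$ are $1$-steady and at most $T/(2K)$ are good.** The first count is binomial with mean at least $c_1mb/2$. This mean tends to infinity because $mb\ge\min\{m^h,T\}$. The second count has mean at most $C_0\delta^\beta T=o(T)$, so Markov's inequality applies.

Assume all four events. An unpulled arm has hazard rate at most $\ell_0$ at every temperature, with equality for top arms. There are three cases.

*Case 1: $\ell_0\sigma>b$.* Every top arm with $E_{i,0}\le b$ has been pulled. By (i) and (iv), $R_T\ge c\,\varepsilon\min\{B,T\}$.

*Case 2: $\ell_0\sigma\le b$, and some good arm is pulled more than $K$ times.* Then $\sigma\le1$, and this arm is typical by (ii). By (iii) and Lemma A.3, at least $LM$ arms with $V_d>\kappa/L$ are each pulled at least $\ell(1)$ times. Thus
$$R_T\ge LM\cdot\ell(1)\cdot\frac{\varepsilon\kappa}{2L}=\frac{\kappa\varepsilon B}2.$$

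*Case 3: $\ell_0\sigma\le b$, and no good arm is pulled more than $K$ times.* Only arms with $E_{i,0}\le b$ have been pulled. By (iv), the good arms receive at most $T/2$ pulls in total. Hence $R_T\ge\varepsilon\delta T/4$. ∎

### A.6 The upper bound at a fixed scale

**Lemma A.5.** *For every $M\in[1,m]$, schedule (2) gives*
$$\mathrm{BR}_{T,m}\le L^C\big(B+TM^{-1/\beta}\big).$$
*For any fixed $\Lambda$, the constants can be chosen uniformly over $\lambda\in(0,\Lambda]$.*

*Proof.* If $D<L$ or $t_1\ge T$, the claim follows from $R_T\le T$. Assume otherwise. The constants below depend on $\lambda$ only through upper bounds on $\lambda$ and on $K\le\lambda+2$, which gives the uniformity.

*Step 1: the first phase establishes a steady arm.* Run the clocks with $\theta\equiv\theta_*$ up to time $L^2$, so that $q_s=\ell$.

By (5) and (6), the expected number of arms that are $(1/D)$-steady and $(\ell_0,\dots,\ell_K)$-fast is at least $cMD^{-\beta}=cL^2$. So such an arm $a$ exists except with probability $e^{-cL^2}$. It has score $z_k$ at each level $k\le L$. Its first $L$ pulls therefore take time
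$$\sum_{k<L}E_{a,k}/\ell_k\le1+2L\le L^2.$$

Next we count all pulls up to time $L^2$. A binomial or Poisson variable with mean at most $w$ exceeds $2w$ with probability at most $e^{-w/3}$. Hence the following bounds hold except with probability $(m+2)e^{-L^2/3}$.

- A pulled arm must have $E_{i,0}\le L^2\ell_0$. There are at most $2L^2B$ such arms.
- An arm pulled more than $K$ times must have $E_{i,k}\le L^2\ell_k$ for all $k\le K$. There are at most $2L^{2K+2}M$ such arms.
- Every hazard rate is at most $\ell(1)$, so each arm's pull count is dominated by a Poisson variable with mean $L^2\ell(1)$. No arm has more than $2L^2\ell(1)$ pulls.

The total number of pulls is at most $2KL^2B+4L^{2K+4}B<t_1$. All of them therefore belong to the first phase. So, with probability $1-O(1/T)$, some $(1/D)$-steady arm has at least $L$ pulls by round $t_1$.

*Step 2: this arm keeps pace with the cooling.* Return to discrete time. Condition on the arms, all rewards and the first $t_1$ actions, and fix a $(1/D)$-steady arm $a$ with $N_a(t_1)\ge L$.

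In round $t>t_1$, give arm $i$ the weight $w_i=e^{-\theta_t(1-Z_i)}\le1$, where $Z_i$ is its current score. Call the arm *light* if $w_i\le e^{-L}$. Every unpulled arm is light. Call round $t$ *orderly* if $N_a(t-1)\ge\theta_t$ and no light arm was pulled in rounds $t_1+1,\dots,t-1$.

In an orderly round,
$$\theta_t(1-Z_a)\le\frac{\theta_t\lambda}{N_a(t-1)}+\frac{\theta_t}D\le\lambda+1,\qquad\sum_iw_i\le t_1+me^{-L}\le2t_1.$$
So $a$ is pulled with probability at least $p=e^{-\lambda-1}/(2t_1)$. A light arm is pulled with probability at most $e^{\lambda+1}me^{-L}$. Summing over rounds, the probability that any orderly round pulls a light arm is $O(1/T)$.

Generate the actions from i.i.d. uniforms $U_t$, in such a way that an orderly round with $U_t\le p$ pulls $a$. For $t\ge L^2t_1$, the number of $t'\in(t_1,t)$ with $U_{t'}\le p$ has mean at least $ct/t_1\ge cL^2$. Except with probability $Te^{-cL^2}$, this number is at least $t/(Lt_1)\ge\theta_t$ for all such $t\le T$. For $t_1<t<L^2t_1$ we have $\theta_t=L\le N_a(t_1)$.

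By induction on $t$, with probability $1-O(1/T)$ every round after $t_1$ is orderly and pulls no light arm.

*Step 3: regret.* By a multiplicative Chernoff bound, except with probability $mTe^{-L}$,
$$1-\mu_i\le\frac{2F_i(n)+8L}n\qquad\text{for all } i\in[m],\ 1\le n\le T.$$
Suppose arm $i$ is pulled in round $t>t_1$, after $n$ earlier pulls. It is not light, so $n\ge1$ and $1-Z_i(n)\le L/\theta_t$. By (3), $F_i(n)/n\le(1+\lambda)L/\theta_t$.

At most $t_1$ distinct arms are ever pulled, and $1/\theta_t\le1/D+Lt_1/t$. Therefore
$$R_T\le\sum_{t\le T}(1-\mu_{A_t})\le t_1+\sum_{t_1<t\le T}\frac{2(1+\lambda)L}{\theta_t}+8Lt_1(1+\log T)\le C\Big(\frac{LT}D+L^3t_1\Big).$$
The exceptional events add $O(1)$ to the expected regret. Substituting $D$ and $t_1$ proves the lemma. ∎

### A.7 Proof of Theorem 5.2 and Corollary 5.6

The increasing function $m^hM^{1-h}$ and the decreasing function $TM^{-1/\beta}$ meet at
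$$M_*=(T/m^h)^{\beta/(1+\beta(1-h))}.$$
The assumption $m\ge T^{\beta/(1+\beta)}$ gives $M_*\le m$.

Suppose $M_*\ge1$. Then the common value at $M_*$ is $\rho(m,T)$. Lemma A.5 with $M=M_*$ proves part (b). For part (a), apply Lemma A.4 with $M=\max\{1,\ M_*/(GL^{K+2})\}$. This choice is admissible and lies within a power of $L$ of $M_*$. So both $B$ and $\delta T$ are at least $L^{-C}\rho(m,T)$.

Suppose instead $M_*<1$. Then $m^h>T$ and $\rho(m,T)=T$. Part (b) is trivial, and Lemma A.4 with $M=1$ gives part (a).

For the corollary, $h\le y_1\le\lambda=1/\log m$, so $B\le eM$. Apply Lemma A.5 with $\Lambda=1$ and $M=T^{\beta/(1+\beta)}$. ∎

### A.8 Proof of Proposition 5.4

Let $\gamma=z_3-z_2<1/2$, and write "steady" for $\gamma$-steady. By Lemma A.2, a steady arm has score $z_1$ after one pull and at least $z_2$ from its second pull on.

With probability $1-o(1)$, some arm has $V_i\le\kappa\gamma/2$. Every pull of a steady arm then costs at least $\varepsilon\kappa\gamma/2$. It therefore suffices to show that, with probability at least $c$, steady arms receive at least $cT$ pulls.

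*(a)* Top arms have the highest initial score, so the first arm pulled is steady with probability at least $c_1\gamma^\beta$. Prior-Greedy never leaves such an arm. Under Prior-ASG we have $\theta_tz_1\ge L$, so the probability of ever pulling a second arm is at most $mTe^{-L}=o(1)$.

*(b)* With probability $1-o(1)$ there are at least $c_0m/2$ top arms. Condition on prior means for which this holds. At least $c_0m/4$ top arms then remain unpulled throughout.

Call a round *new* if it pulls an arm for the first time. For the analysis, reveal that arm's mean and whole reward sequence at that moment. Given everything revealed earlier, the arm of a new round is top with probability at least $c_0/4$. It is therefore steady with probability at least $p=c_0c_1\gamma^\beta/4$.

The steadiness indicators of successive new arms can thus be coupled to dominate i.i.d. $\mathrm{Bernoulli}(p)$ variables $\xi_n$. Apply (4) to $1-\xi_n$ with $a=1-p/2$. With probability at least $p/2$, steady arms form at least a fraction $p/2$ of the pulled arms at all times.

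Let $\tau$ be the first round that is not new, with $\tau=T+1$ if there is none. Let $H_t$ be the event that the steady fraction is at least $p/2$ just before round $t$. Steady arms have the highest possible score among arms pulled once. Hence, for $t\le T$,
$$\mathbb P(\tau=t,\ A_t\text{ is steady})\ge\frac p2\,\mathbb P(\tau=t,\ H_t).$$
Summing over $t$ shows that, with probability at least $p^2/4$, either $\tau>T$ or $A_\tau$ is steady.

If $A_\tau$ is steady, then in every later round the softmax denominator is at least
$$\max\{c_0m/4,\ e^{\theta_tz_2}\}\ \ge\ (c_0m/4)^{1-z_1/z_2}\,e^{\theta_tz_1}.$$
Here $1-z_1/z_2=\lambda/(2\lambda+2)$. So, whatever the temperature, a given arm with exactly one pull is selected with probability at most $Cm^{-\lambda/(2\lambda+2)}\le CT^{-5/2}$. There are at most $T$ such arms in each of at most $T$ rounds. Except with probability $o(1)$, none of them is ever selected.

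Thus, with probability at least $p^2/4-o(1)$, every round is new or pulls the steady arm $A_\tau$. In that case either $A_\tau$ receives at least $T/2$ pulls, or there are at least $T/2$ new rounds. By the law of large numbers for $(\xi_n)$, the second alternative gives at least $pT/4$ pulls of steady arms, except with probability $o(1)$. ∎
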